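# PRESCRIBING THE INFORMATION BOUNDS FOR BANDWIDTH SELECTION IN KERNEL ESTIMATION OF DENSITY DERIVATIVES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Wu and Lin (2000) identified the constant $B_k(f)$ that limits the accuracy of bandwidth selection for the $k$th derivative of a density $f$, and asked how it varies with $k$. We show that any positive numbers $b_k$ with $\sum_k\{1+(k+5/2)^2b_k^2\}^{-1}<1$ are exactly the constants $B_k(f)$ of a single normal mixture. The mixture is finite if finitely many orders are prescribed and countable otherwise; its tails and number of modes are unrestricted. In particular, every sequence with terms at least $2/3$ occurs. We then prove lower bounds for all densities with square integrable derivatives of every order. They show that the constant 1 cannot be increased. They also show that, for positive nonincreasing $\beta_k$, every sequence $b_k\ge\beta_k$ occurs from some order on if and only if $\sum(k\beta_k)^{-2}<\infty$. Finally, $k\max\{B_k(f),B_{k+1}(f)\}$ tends to infinity for every such density, and can do so arbitrarily slowly.

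*Key words and phrases:* Bandwidth selection, Bernis inequality, density derivatives, information bounds, Kraft inequality, normal mixtures.

## 1. Introduction

Suppose that $f^{(k)}$ is estimated from $n$ independent observations by differentiating a kernel density estimate whose kernel is a symmetric density. Write $h_k(f)$ for the bandwidth that minimizes the mean integrated squared error, and let $X$ have density $f$. The accuracy with which $h_k(f)$ can be learned from the data is governed by

$$B_k^2(f)=\frac{4\,\mathrm{Var}\{f^{(2k+4)}(X)\}}{(2k+5)^2\,\theta_{k+2}^2(f)},\qquad \theta_j(f)=\int (f^{(j)})^2. \tag{1.1}$$

Under conditions on $f$ and the kernel, $B_k^2(f)/n$ is a local asymptotic minimax lower bound for the mean squared relative error of a bandwidth selector. This is due to Fan and Marron (1992) for $k=0$ and to Wu and Lin (2000) for all $k$; both build on Bickel and Ritov (1988). The selectors of Wu (1997) have this asymptotic variance. Later work, such as Chacón and Duong (2013), treats convergence rates of selectors at a fixed order $k$.

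These results do not compare different orders. Wu and Lin computed $B_0,B_1,B_2$ for the fifteen normal mixtures of Marron and Wand (1992). Of their thirty ratios $B_{k+1}^2/B_k^2$, all but one exceed 1, and all lie between 0.97 and 2.86. They concluded that the problem usually becomes harder as $k$ grows, though probably not by very much. They raised the question of the growth for a general $f$, and expected it to be difficult. We know of no later published answer.

This paper shows that the pattern in their table does not extend to normal mixtures in general. Subject to one explicit inequality, the whole sequence $B_0(f),B_1(f),\ldots$ can be chosen at will (Theorem 1). A lower bound valid for all densities with square integrable derivatives of every order shows that the constant in this inequality is the best possible (Theorem 2). It also locates the threshold for this freedom near $k^{-1/2}$. If only regular behavior in $k$ is asked for, the threshold drops to $k^{-1}$ (Theorem 3).

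Most of the work is in Theorem 2. The numerator of (1.1) involves $\int f(f^{(j)})^2$, and the weight $f$ can hide large derivatives near the zeros of $f$. We prove an interpolation inequality between certain integrals of this form, with a constant independent of $f$. Its closest relative is the inequality $\int|f''|^3\le C\int f(f''')^2$ of Bernis (1996) from the theory of thin films; see also Grün (2001). Marbach (2023, Section 5.4) poses a related problem for products of derivatives.

The theorems are stated and illustrated in Section 2, their scope is discussed in Section 3, and the Appendix contains the proofs.

## 2. Main Results

We use three classes of densities, $\mathcal N\subset\mathcal N_\infty\subset\mathcal H$.

- $\mathcal N$ consists of the finite normal mixtures.
- $\mathcal N_\infty$ consists of the finite or countable normal mixtures whose characteristic function decays faster than every power.
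- $\mathcal H$ consists of all smooth densities with $\theta_j(f)<\infty$ for every $j\ge0$.

For $b\ge0$, put

$$p_k(b)=\frac1{1+(k+5/2)^2b^2}.$$

The first theorem constructs a density with given information bounds.

**Theorem 1.** *Let $K\subset\{0,1,2,\ldots\}$, and let $b_k>0$, $k\in K$, satisfy*

$$\sum_{k\in K}p_k(b_k)<1. \tag{2.1}$$

*Then there is an $f\in\mathcal N_\infty$ with $B_k(f)=b_k$ for all $k\in K$. If $K$ is finite, $f$ can be taken in $\mathcal N$.*

Condition (2.1) resembles Kraft's (1949) inequality for code lengths. In the construction, order $k$ receives its own part of the density, and that part has probability about $p_k(b_k)$. The next theorem shows that this cost cannot be avoided when easy orders are separated by very hard ones.

**Theorem 2.** *For every integer $N\ge0$ and $\varepsilon>0$ there is a finite $H=H(N,\varepsilon)$ such that, for all $f\in\mathcal H$,*

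$$\sum_{k\in K(f)}p_k(B_k(f))\le1+\varepsilon, \tag{2.2}$$

*where $K(f)$ is the set of $k\in\{0,3,6,\ldots\}$ with $k\le N$ and $B_{k+1}(f)\ge H$.*

The two theorems match in the following sense.

**Corollary.** (i) *Theorem 1 becomes false if the 1 in* (2.1) *is replaced by any larger number, even for $K=\{0,\ldots,4\}$ and with all of $\mathcal H$ allowed.*

(ii) *Let $\beta_k$ be positive and nonincreasing. Then $\sum_{k\ge1}(k\beta_k)^{-2}<\infty$ if and only if, for every sequence $b_k\ge\beta_k$, some $f\in\mathcal H$ has $B_k(f)=b_k$ for all large $k$.*

Thus every sequence above $k^{-1/2}(\log k)^{a}$ occurs from some order on if $a>1/2$, and some sequence above it does not if $a\le1/2$. Regular sequences can go lower, and the last theorem says how far.

**Theorem 3.** (i) *For every $f\in\mathcal H$ and every fixed $j\ge1$,*

$$k\max\{B_k(f),B_{k+j}(f)\}\to\infty\quad\text{as }k\to\infty.$$

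(ii) *For every nondecreasing sequence $\omega_k\to\infty$ there is an $f\in\mathcal N_\infty$ with $kB_k(f)/\omega_k\to1$.*

Table 1 gives some instances of Theorem 1. The first row reverses the three values that Wu and Lin report for the normal density. In the second, their measure $B_1^2/B_0^2$ of relative difficulty equals $10^{-8}$. The third uses

$$\sum_{k\ge0}p_k(2/3)=\frac{3\pi}4\tanh\frac{3\pi}2-\frac75<1,$$

which also shows that every sequence with terms at least $2/3$ occurs. In the fourth, the information bound decreases strictly to zero.

Table 1. Some exactly attainable information bounds.

| Prescribed values | Sum in (2.1) | Class |
|---|---|---|
| $(B_0,B_1,B_2)=(2.993,\,1.911,\,1.300)$ | 0.068 | $\mathcal N$ |
| $(B_0,B_1)=(100,\,0.01)$ | 0.9988 | $\mathcal N$ |
| $B_k=2/3$ for all $k$ | 0.956 | $\mathcal N_\infty$ |
| $B_k=2(k+5/2)^{-1/3}$ for all $k$ | less than 0.6 | $\mathcal N_\infty$ |

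**Remark 1.** Members of $\mathcal N$ satisfy the smoothness and integrable envelope conditions in Theorem 1 of Wu and Lin (2000). Members of $\mathcal N_\infty$ satisfy, for every $k$, the alternative condition on the characteristic function given in their Remark 2. We do not claim that our countable mixtures have integrable derivatives or finite moments.

**Remark 2.** Condition (2.1) is not necessary for an individual sequence, and the large intervening values in Theorem 2 cannot be omitted. By Lemma 1(b) below, a finite normal mixture can have $p_k(B_k(f))$ close to $1/2$ for all $k\le N$.

**Remark 3.** The restriction to multiples of 3 in Theorem 2 comes from the proof, and is harmless for the Corollary. The constant $H$ is obtained by compactness and is not explicit.

## 3. Concluding Remarks

Multiplying finitely many positive numbers by a large constant makes (2.1) true. Hence any finite list of positive ratios $B_{k+1}^2/B_k^2$ occurs for a finite normal mixture. A general bound on these ratios therefore needs assumptions beyond smoothness, for example on the tails or the number of modes. Our examples have many widely separated components and are meant to mark the limits of the theory.

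We do not know whether (2.2) holds without the restriction to multiples of 3, or whether $kB_k(f)\to\infty$ for every $f\in\mathcal H$.

## Appendix. Proofs

The sample size plays no further role, and $n$ now denotes an order of differentiation. Constants $C,c>0$ depend only on the orders involved unless stated otherwise. We write $\|\cdot\|$ for the $L_2$ norm, $\|\cdot\|_I$ for that norm on $I$, and $\mathrm{osc}(u,I)=\sup_Iu-\inf_Iu$. The interval $aI$ has the same center as $I$ and $a$ times its length.

Let $H^\infty$ be the intersection of the $L_2$ Sobolev spaces $H^j$. For nonnegative, nonzero $f\in H^\infty$, put

$$J_j(f)=\int f(f^{(j)})^2,\qquad R_m(f)=\frac{J_{2m}(f)}{\theta_m^2(f)},\qquad v_m=\frac{(-1)^mf^{(2m)}}{\theta_m(f)}.$$

The ratio $R_m$ is continuous in $H^{2m}$. It is unchanged by translations and by $f\mapsto\lambda f(\lambda\,\cdot)$, and $R_m(wf)=R_m(f)/w$. By Plancherel's identity, $\theta_m$ is log-convex in $m$. For a density $f$, with $E$ denoting integration against $f$,

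$$Ev_m=1,\qquad Ev_m^2=R_m(f),\qquad R_{k+2}(f)=1/p_k(B_k(f)). \tag{A.1}$$

We state eight lemmas before proving them. The first supplies the components of our examples.

**Lemma 1.** *Let $\varepsilon>0$.* (a) *For each $m\ge2$ there is a $g\in\mathcal N$ with $R_m(g)<1+\varepsilon$.* (b) *For each $M$ there is a $g\in\mathcal N$ with $|R_m(g)-2|<\varepsilon$ for $2\le m\le M$.*

The second combines components so that each controls its own orders. Let $G_0$ be the standard normal density.

**Lemma 2.** *Let $S_1,S_2,\ldots$ be a finite or infinite sequence of nonempty finite subsets of $\{2,3,\ldots\}$ with $\max S_l<\min S_{l+1}$. Let $g_l\in\mathcal N$ and $\alpha_l,\eta_l\in(0,1)$. There are $G_l\in\mathcal N$, with $\sum_l\|G_l\|_{H^j}<\infty$ for every $j$, that have the following property. If $w_l\ge\alpha_l$ for $l\ge1$ and $w_0=1-\sum_{l\ge1}w_l\ge0$, then $f_w=\sum_{l\ge0}w_lG_l$ belongs to $\mathcal N_\infty$ and*

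$$|w_lR_m(f_w)/R_m(g_l)-1|\le\eta_l,\qquad m\in S_l,\ l\ge1. \tag{A.2}$$

The remaining lemmas lead to Theorem 2. Call a smooth $f\ge0$ *$r$-tame* on a compact interval $I$ if $\max_If>0$ and

$$|I|^r\,\mathrm{osc}(f^{(r)},I)\le\max_If/(2r+2).$$

The next lemma compares $f$ with a polynomial, even near its zeros.

**Lemma 3.** (a) *Let $f$ be $r$-tame on $[0,1]$ with maximum 1. Then $p\le f\le2p$ on $[0,1]$ for some $p=\sum_{i=0}^lc_i\pi_i$ with $l\le r$ and $c_i\ge0$. Here $\pi_i=x^{\alpha_i}(1-x)^{\beta_i}Q_i^2$ is a polynomial of degree at most $r$, and $Q_i$ is monic with all its roots in $(0,1)$.*

(b) *Let smooth functions $f_i\ge0$ converge to $F$ in $C^{2s}$ near $z$. Suppose $F^{(j)}(z)=0$ for $j<2s$ and $F^{(2s)}(z)>0$. Then there are $\gamma>0$ and monic polynomials $Q_i\to(x-z)^s$ of degree $s$ such that $f_i\ge\gamma Q_i^2$ on a fixed neighborhood of $z$, for all large $i$.*

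For polynomial weights there is a Hardy inequality that is uniform in the roots.

**Lemma 4.** *Let $Q$ be a polynomial of degree $s\ge1$ with only real roots. Let $z$ be a root and $\tilde Q=Q/(x-z)$. If $v\in C_c^\infty$ and $j+1\ge s$, then $\|\tilde Qv^{(j)}\|\le C\|Qv^{(j+1)}\|$.*

Together these give an interpolation inequality on tame intervals.

**Lemma 5.** *Let $m,r\ge1$, $n>m+2$ and $\tau=2/(n-m)$. Let $f$ be $r$-tame on $[0,1]$ with maximum 1. There is an open interval $T$, with $[1/3,2/3]\subset T\subset[0,1]$, such that the numbers $a_j=\|f^{1/2}f^{(j)}\|_T$ satisfy*

$$a_{m+2}\le C(1+a_m^{1-\tau}a_n^\tau).$$

The next estimate, of Bernis type, controls the intervals that are not tame.

**Lemma 6.** *Let $\nu\ge1$, $r=2\nu$ and $n=3\nu+1$. For nonnegative $f\in H^\infty$ and every $t\in2^{\mathbb Z}$,*

$$t^{-1}\sum_{|I|=t}\mathrm{osc}(f^{(r)},3I)^3\le CJ_n(f),$$

*where the sum is over the dyadic intervals of length $t$.*

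This leads to the global inequality.

**Lemma 7.** *Let $4\le m<n$, $m\equiv n\equiv1\pmod 3$ and $\tau=2/(n-m)$. For nonnegative $f\in H^\infty$,*

$$J_{m+2}(f)\le CJ_m(f)^{1-\tau}J_n(f)^\tau.$$

The last lemma says that two orders separated by a very hard one depend on different parts of the density.

**Lemma 8.** *Let $2\le m<n$ and $m\equiv n\equiv2\pmod3$. Consider a sequence of densities $f\in\mathcal H$ along which $R_m$ and $R_n$ are bounded and $R_{m+1}\to\infty$. Define $\lambda,A>0$ by $A=\theta_m\lambda^{-2m}=\theta_n\lambda^{-2n}$. Then $\theta_{m+1}/\theta_m=o(\lambda^2)$. Moreover, there are functions $\chi$ with values in $[0,1]$, equal to 1 on $\{f>A\}$ and with support of measure $O(1/A)$, such that*

$$E\{(1-\chi)v_m\}\to0,\qquad E(\chi v_n)\to0.$$

**Proof of Lemma 1.** Let $P\ge0$ be smooth, nonconstant and 1-periodic, and let $U=(-1)^mP^{(2m)}$. Multiply $P$ by a smooth cutoff that equals 1 on $[-L,L]$ and has ends of fixed shape, and normalize the product to a density. As $L\to\infty$, its $R_m$ tends to

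$$\int_0^1P\int_0^1PU^2\Big/\Big(\int_0^1PU\Big)^2. \tag{A.3}$$

Any smooth compactly supported density is a limit in $H^j$ of members of $\mathcal N$: convolve it with a narrow normal density and take Riemann sums. So it suffices to evaluate (A.3).

For $P=1+\cos2\pi x$, (A.3) equals 2 for every $m$. This proves (b).

For (a), take the periodic Bernoulli monospline

$$P_0(x)=\sum_{q\ne0}(2\pi q)^{-2m}(1-\cos2\pi qx).$$

It satisfies $(-1)^mP_0^{(2m)}=1-\sum_{j\in\mathbb Z}\delta_j$. Since $m\ge2$, it also satisfies $0\le P_0(x)\le Cx^2$. Let $P$ be its convolution with a nonnegative mollifier supported in $[-\delta,\delta]$. Then $U=1$ except within $\delta$ of an integer, where $P=O(\delta^2)$ and $U=O(1/\delta)$. Hence $\int_0^1P(U-1)^2=O(\delta)$, while $\int_0^1P$ does not depend on $\delta$. Thus (A.3) tends to 1 as $\delta\to0$. ∎

**Proof of Lemma 2.** Fix $l$. Put $\mu=\min S_l$ and $N=\lambda^{2\mu}$, where $\lambda$ is a large integer. There are points $t_1,\ldots,t_N$, at mutual distances at least $N$, with

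$$\Big|N^{-1}\sum_je^{\mathrm i\xi t_j}\Big|\le N^{-1/3},\qquad1\le|\xi|\le N. \tag{A.4}$$

Indeed, take $t_j=N(2j+U_j)$ with independent uniform $U_j\in[0,1]$. The average in (A.4) has mean of modulus at most $2/N$, and is $3N^2$-Lipschitz in $\xi$. Hoeffding's inequality on a grid of mesh $N^{-3}$ gives (A.4) with probability tending to one.

Let $G(x)=N^{-1}\sum_j\lambda g_l(\lambda(x-t_j))$. Products of distinct translates, or of their derivatives, have integrals exponentially small in $N$. So for each fixed $m\ge0$, as $\lambda\to\infty$,

$$\theta_m(G)\sim\lambda^{2(m-\mu)+1}\theta_m(g_l),\qquad J_{2m}(G)\sim\lambda^{4(m-\mu)+2}J_{2m}(g_l). \tag{A.5}$$

Both quantities tend to zero if $m<\mu$ and to infinity if $m\ge\mu$, and $R_m(G)\to R_m(g_l)$.

Also $\sup_{|\xi|\ge1}|\xi|^{\mu/2}|\hat G(\xi)|\to0$. On $|\xi|\le N$ this expression is $O(\lambda^{\mu/2}N^{-1/3})$ by (A.4). On $|\xi|>N$ we use the Gaussian decay of $\hat g_l(\xi/\lambda)$. For large $\lambda$, every translate $G_l$ of $G$ therefore satisfies

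$$\|G_l\|_{H^{\mu-1}}\le2^{-l},\qquad|\hat G_l(\xi)|\le|\xi|^{-\mu/2}\quad(|\xi|\ge1). \tag{A.6}$$

We choose the $G_l$ inductively. The requirement at stage $l$ is that $f_l=\sum_{j\le l}w_jG_j$ satisfy (A.2) strictly for $S_1,\ldots,S_l$, for all $(w_0,\ldots,w_l)$ in the compact set $[0,1]\times\prod_{j=1}^l[\alpha_j,1]$. As $G$ is translated to infinity, we have, uniformly in the weights,

$$\theta_m(f_l)\to\theta_m(f_{l-1})+w_l^2\theta_m(G),\qquad J_{2m}(f_l)\to J_{2m}(f_{l-1})+w_l^3J_{2m}(G).$$

By (A.5), the new terms are negligible for $m\in S_1\cup\cdots\cup S_{l-1}$ and dominant for $m\in S_l$. A large $\lambda$, followed by a large translation, completes stage $l$.

By (A.6), $f_l\to f_w$ in every $H^j$ and $f_w\in\mathcal N_\infty$. Continuity of $R_m$ gives (A.2). ∎

**Proof of Lemma 3.** On a compact interval, we expand $f$ in Newton form at successive minimizers. Start with $u_0=f$ and $\pi_0=1$. Let $z_l$ minimize $u_l$, and put $c_l=u_l(z_l)$. Let $q_l=(x-z_l)^2$ if $z_l$ is interior, and $q_l=|x-z_l|$ if it is an endpoint. Set $u_{l+1}=(u_l-c_l)/q_l$ and $\pi_{l+1}=\pi_lq_l$. Each $u_l$ is smooth and nonnegative, and

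$$f=\sum_{i<l}c_i\pi_i+\pi_lu_l. \tag{A.7}$$

Up to a fixed sign, $u_l(x)$ is the divided difference of $f$ at $x$ and the roots of $\pi_l$. With $d=\deg\pi_l$, the values of $u_l$ are therefore values of $\pm f^{(d)}/d!$, and those of $u_l'$ are values of $\pm f^{(d+1)}/(d+1)!$.

(a) Stop at the last $l$ with $d\le r$, and let $\varepsilon=1/(2r+2)$. If $d=r$, then $0\le u_l-c_l\le\varepsilon$. Otherwise $d=r-1$ and $z_l$ is interior. Then $u_l'(z_l)=0$, so $|u_l'|\le\varepsilon$ and the same bound holds. Hence $0\le f-p\le\varepsilon\pi_l$. Since $\pi_l\le\pi_i\le1$ and $\max f=1$, we get $\sum_{i\le l}c_i\ge1/2$. So some $c_i\ge\varepsilon$, and $\varepsilon\pi_l\le c_i\pi_i\le p$.

(b) Apply the construction to $f_i$ on a small interval centered at $z$ on which $F^{(2s)}/(2s)!\ge2\gamma>0$. By induction on $l<s$, the divided difference $u_l$ converges uniformly to $F/(x-z)^{2l}$. This limit vanishes only at $z$, so $z_l\to z$, and $z_l$ is eventually interior. Finally $u_s\ge\gamma$ for large $i$, and (A.7) gives $f_i\ge\gamma\pi_s$. ∎

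**Proof of Lemma 4.** Take $z=0$, and let $x$ not be a root. Closing the contour to the left gives, for almost all real $t$,

$$\frac1{2\pi}\int_{-\infty}^\infty\frac{Q(t)\,dy}{Q(x+\mathrm iy)(x+\mathrm iy-t)}=1\{t<x\}+P_x(t),$$

where $P_x$ is a polynomial of degree less than $s$. Integrate against $v^{(j+1)}(t)$, which annihilates $P_x$. Since the roots are real, $|\tilde Q(x+\mathrm iy)|\ge|\tilde Q(x)|$. Therefore

$$|\tilde Q(x)v^{(j)}(x)|\le\int\Gamma(x,t)|Q(t)v^{(j+1)}(t)|\,dt,\qquad\Gamma(x,t)=\int\frac{dy}{2\pi|x+\mathrm iy|\,|x-t+\mathrm iy|}.$$

We have $\Gamma(x,xu)=\Gamma(1,u)/|x|$. By Minkowski's inequality, this operator has $L_2$ norm at most $\int\Gamma(1,u)|u|^{-1/2}du$. The integral is finite, because $\Gamma(1,u)$ has only a logarithmic singularity at $u=1$ and is $O(|u|^{-1}\log|u|)$ at infinity. ∎

**Proof of Lemma 5.** Tameness and $0\le f\le1$ bound the $C^r$ norm of $f$. We may thus assume $m+2>r$.

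Take $c_i$ and $Q_i$ from Lemma 3(a). Choose two intervals of length $c$, one in $[1/9,2/9]$ and one in $[7/9,8/9]$, at distance at least $c$ from all roots of the $Q_i$. Let $Z$ be their union, and $T$ the interior of their convex hull. On $T$, $f$ is comparable to $\sum c_iQ_i^2$. On $Z$, each $|Q_i|$ is bounded below, which also gives $\sum c_i\le C$. We claim that

$$a_j\le C(a_{j+1}+1),\qquad a_j^2\le Ca_{j-1}(a_{j+1}+1),\qquad m<j<n. \tag{A.8}$$

By the Cauchy–Schwarz inequality it suffices to prove (A.8) for $d_j=\|Qf^{(j)}\|_T$ in place of $a_j$, where $Q$ is any of the $Q_i$. Unweighted interpolation on the two intervals of $Z$ gives

$$\max_{l\le j+1}\|f^{(l)}\|_Z\le C(d_{j+1}+1),\qquad\|f^{(j)}\|_Z^2\le Cd_{j-1}(d_{j+1}+1). \tag{A.9}$$

Take $\zeta\in C_c^\infty(T)$ with $0\le\zeta\le1$, with $\zeta=1$ on $T\setminus Z$, and with derivatives bounded by constants. Then $\|Q(\zeta f)^{(j+1)}\|\le C(d_{j+1}+1)$. Lemma 4 and (A.9) give the same bound for $\|\tilde Qf^{(j)}\|_T$, for each root of $Q$. Now $|Q|\le|\tilde Q|$ on $[0,1]$, and $Q'$ is the sum of the $\tilde Q$ over the roots. Hence

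$$d_j+\|Q'f^{(j)}\|_T\le C(d_{j+1}+1).$$

If $Q=1$, this is unweighted interpolation. This proves the first inequality in (A.8). The second follows from the last display, (A.9), and the identity

$$\int\zeta Q^2(f^{(j)})^2=-\int Qf^{(j-1)}\{\zeta Qf^{(j+1)}+\zeta'Qf^{(j)}+2\zeta Q'f^{(j)}\}.$$

Now suppose $a_{m+2}$ exceeds a sufficiently large constant. The first inequality in (A.8) gives $a_j\ge1$ for $m+2\le j\le n$. The second then gives $a_j^2\le2Ca_{j-1}a_{j+1}$ for $m<j<n$. Thus $a_m,\ldots,a_n$ are positive, and $\log a_j+C'j^2$ is convex in $j$ for some constant $C'$. The lemma follows. ∎

**Proof of Lemma 6.** We use a rescaling argument in the manner of Simon (1997), followed by a count of zeros of the kind used for splines by de Boor and Schoenberg (1976).

*Step 1: reduction to dominant intervals.* Put

$$e(I)=|I|^{-1}\mathrm{osc}(f^{(r)},3I)^3,\qquad\Sigma=\sup_t\sum_{|I|=t}e(I).$$

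Treating $t\le1$ and $t>1$ separately shows that $\Sigma\le C\int(|f^{(r)}|^3+|f^{(r+1)}|^3)<\infty$.

For dyadic $I,I'$, let $u=|I'|/|I|$ and $d=\mathrm{dist}(I,I')/|I|$. Define $\kappa(I,I')$ to be $u^{1/2}(1+d)^{-2}$ if $u\le1$, to be $u^{-3/2}$ if $I\subsetneq I'$, and to be zero otherwise. For fixed $I'$ and $t$, we have $\sum_{|I|=t}\kappa(I,I')\le C\min(u^{1/2},u^{-1/2})$. Hence, for an absolute constant $\kappa_0$,

$$\sum_{|I|=t}\sum_{I'}\kappa(I,I')e(I')\le\kappa_0\Sigma.$$

Call $I$ *dominant* if $\kappa(I,I')e(I')\le2\kappa_0e(I)$ for all $I'$. At each scale the other intervals contribute at most $\Sigma/2$. It therefore suffices to prove that

$$e(I)\le C\int_{CI}f(f^{(n)})^2\quad\text{for dominant }I. \tag{A.10}$$

*Step 2: passage to a limit.* Both sides of (A.10) scale alike under dilation and under multiplication by constants. If (A.10) fails, we obtain smooth $f_i\ge0$ with

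$$\mathrm{osc}(f_i^{(r)},[-1,2])=1,\qquad f_i(f_i^{(n)})^2\to0\ \text{ locally in }L_1.$$

Dominance over shorter intervals makes the $f_i^{(r)}$ locally equicontinuous. Dominance over longer ones gives $\mathrm{osc}(f_i^{(r)},[-t,t])\le Ct^{5/6}$ for $t\ge1$.

Let $P_i$ be the Taylor polynomial of $f_i$ of degree $r$ at 0. Along a subsequence, $f_i-P_i\to Y$ locally in $C^r$, where $Y^{(r)}$ is nonconstant and is $o(|x|)$ at infinity. Let $M_i=1+\max_{[0,1]}|P_i|$. Along a further subsequence, $f_i/M_i\to F\ge0$ locally in $C^r$, and one of two cases holds.

- In Case I, $M_i\to\infty$ and $F$ is a nonzero polynomial of degree at most $r$.
- In Case II, $M_i\to M<\infty$ and $MF-Y$ is a polynomial of degree at most $r$.

Call $z$ *flat* if $F(z)=\cdots=F^{(r)}(z)=0$. At any other point, the first nonzero derivative of $F$ is positive and has even order $2s(z)\le r$. Since $M_i\ge1$, Lemma 3(b) gives $Q_if_i^{(n)}\to0$ in $L_2$ near $z$. Also $f_i^{(n)}\to Y^{(n)}$ as distributions. Hence

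$$(x-z)^{s(z)}Y^{(n)}=0\quad\text{near }z. \tag{A.11}$$

We claim that $QY^{(n)}=0$ on the whole line for a nonzero polynomial $Q$ of degree at most $\nu$ with only real roots. In Case I this follows from (A.11), since there are no flat points and $\sum_z2s(z)\le r$.

*Step 3: the claim in Case II.* Consider a component of the open set of nonflat points. This set is nonempty because $F^{(r)}$ is nonconstant. The zeros of $F$ in the component are isolated. By (A.11), $F$ is a polynomial of degree less than $n$ between zeros. At a zero $z$, its derivatives of order less than $n-s(z)$ are continuous.

For a polynomial $p$, let $V_p(x)$ count the sign changes in $p(x),\ldots,p^{(n-1)}(x)$, ignoring zero terms. The Budan–Fourier theorem states that a nonzero $p$ of degree less than $n$ has at most $V_p(x)-V_p(y)$ roots in $(x,y]$, counted with multiplicity. Let $V(x)$ be this count for the polynomial piece of $F$ at $x$.

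Between zeros, $V$ is nonincreasing. At a zero $z$, the root lowers the count by at least $2s(z)$. The change of polynomial alters only the last $s(z)$ entries, and so raises the count by at most $s(z)$. Thus

$$V(z+)\le V(z-)-s(z). \tag{A.12}$$

In particular, the component contains finitely many zeros.

If the component is unbounded on the left, its first piece has degree at most $r$, because $F^{(r)}=o(|x|)$. If it has a finite left endpoint, at most $n-1-r=\nu$ entries are nonzero there. In either case $V\le r$ throughout the component. A finite right endpoint would be a root of multiplicity at least $r+1$ of the last piece, forcing $V\ge r+1$. So no component has a finite right endpoint. By reflection none has a finite left endpoint, and there are no flat points.

The function $F$ is not a single polynomial, since $F^{(r)}$ is nonconstant and $o(|x|)$. Let $z$ be the last point at which the polynomial changes, let $p$ be the piece on its left, and put $s=s(z)$. The piece on its right has degree at most $r$. Hence $p^{(r+1)}$ is not identically zero and vanishes at $z$ to order at least $n-s-r-1=\nu-s$.

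Just to the left of $z$, the signs of $p,\ldots,p^{(2s)}$ therefore alternate, and so do those of $p^{(r+1)},\ldots,p^{(r+1+\nu-s)})$. With (A.12), this gives

$$\nu+s\le V(z-)\le2\nu-\sum_{z'<z}s(z').$$

So $Q=\prod_{z'\le z}(x-z')^{s(z')}$ has degree at most $\nu$, which proves the claim.

*Step 4: contradiction.* By the claim, $Y^{(r)}$ is a polynomial on each of two outer half-lines. Being $o(|x|)$, it is constant on each. Thus the distribution $Y^{(r+1)}$ has compact support, and its $\nu$th derivative $Y^{(n)}$ annihilates polynomials of degree less than $\nu$. It also annihilates smooth multiples of $Q$. By Hermite interpolation, every smooth function is a sum of functions of these two kinds. Hence $Y^{(n)}=0$, so $Y^{(r)}$ is a polynomial and therefore constant. This contradiction proves (A.10). ∎

**Proof of Lemma 7.** By dilation, it suffices to show that $J_{m+2}\le C(J_m+J_n)$. For a dyadic interval $I$ of length $t$, let $A(I)=\max_{3I}f$. Let $r=2(m-1)/3$ if $t>1$, and $r=2(n-1)/3$ if $t\le1$. Call $I$ *good* if $f$ is $r$-tame on the closure of $3I$, and *bad* otherwise.

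For bad $I$ we have $A(I)\le Ct^r\mathrm{osc}(f^{(r)},3I)$. Lemma 6 therefore gives

$$\sum_{I\text{ bad}}A(I)^3|I|^{-2m-3}\le CJ_m\sum_{t>1}t^{-4}+CJ_n\sum_{t\le1}t^{2(n-m-2)}\le C(J_m+J_n), \tag{A.13}$$

where $t$ runs over powers of 2.

If $f(x)>0$, all sufficiently short dyadic intervals containing $x$ are good. All sufficiently long ones are bad, since $f$ is bounded and $f^{(r)}$ is nonconstant. So $x$ lies in a good interval $I$ whose parent is bad. Lemma 5, rescaled to $3I$, gives an open interval $T\supset I$ with

$$\int_Tf(f^{(m+2)})^2\le CA(I)^3|I|^{-2m-3}+C\Big\{\int_Tf(f^{(m)})^2\Big\}^{1-\tau}\Big\{\int_Tf(f^{(n)})^2\Big\}^{\tau}.$$

A compact subset of $\{f>0\}$ is covered by finitely many of these intervals $T$. In a minimal subcover, each point lies in at most two of them. Sum over this subcover, bounding the product by the sum of the two integrals. The first terms are controlled by (A.13), applied to the parents. Exhausting $\{f>0\}$ by compact sets proves the lemma. ∎

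**Proof of Lemma 8.** Put $g(x)=f(x/\lambda)/A$ and $L=\lambda/A$. Then

$$\int g=\theta_m(g)=\theta_n(g)=L,\qquad J_{2j}(g)=R_j(f)\theta_j^2(g)/L.$$

So $J_{2m}(g)$ and $J_{2n}(g)$ are $O(L)$, and by Lemma 7 so is $J_{2m+2}(g)$. Since $R_{m+1}(f)\to\infty$, we get $\theta_{m+1}(g)=o(L)$, which is the first assertion. By log-convexity, $\theta_{n-1}(g)=o(L)$ as well.

Let $\Omega$ be the union of the intervals $I=[l,l+1]$, $l\in\mathbb Z$, on which $\max g>1$. Since $\max_Ig\le C(\int_Ig+\|g^{(m)}\|_I)$, there are $O(L)$ of them. Let $\Omega^+$ be the union of these intervals and their neighbors. Choose a smooth $\zeta$ with $1_\Omega\le\zeta\le1_{\Omega^+}$ and with derivatives bounded by constants. Then $\chi(x)=\zeta(\lambda x)$ equals 1 on $\{f>A\}$ and has support of measure $O(L/\lambda)=O(1/A)$. It remains to show that

$$\int(1-\zeta)gg^{(2m)}=o(L),\qquad\int\zeta gg^{(2n)}=o(L). \tag{A.14}$$

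Outside $\Omega$ we have $g^2\le g$. Interpolation on unit intervals thus gives

$$\|g^{(j)}\|_{\Omega^c}^2=O(L),\qquad0\le j\le n. \tag{A.15}$$

After $m+1$ integrations by parts, the first integral in (A.14) has modulus at most $\|\{(1-\zeta)g\}^{(m-1)}\|\,\|g^{(m+1)}\|=o(L)$.

For the second, write $(\zeta g)^{(n)}=\zeta g^{(n)}+\rho$. The function $\rho$ vanishes on $\Omega$, and $\|\rho'\|^2=O(L)$ by (A.15). Hence

$$\Big|\int\zeta gg^{(2n)}\Big|\le\|g^{(n)}\|_{\Omega^+}^2+\|\rho'\|\,\|g^{(n-1)}\|=\|g^{(n)}\|_{\Omega^+}^2+o(L).$$

Let $r=(4n-2)/3$, which exceeds $n$ because $n\ge5$. On a unit interval $I$, testing $g^{(r)}$ against a fixed bump function gives

$$\max_I|g^{(r)}|\le\mathrm{osc}(g^{(r)},I)+C\|g^{(n-1)}\|_I.$$

Interpolation between the orders $n-1$ and $r$ then yields, for every $\eta>0$,

$$\|g^{(n)}\|_I^2\le\eta\,\mathrm{osc}(g^{(r)},I)^2+C_\eta\|g^{(n-1)}\|_I^2.$$

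By Lemma 6, applied to $J_{2n}(g)$, the cubes of these oscillations have sum $O(L)$. By Hölder's inequality, their squares have sum $O(L)$ over the $O(L)$ intervals of $\Omega^+$. Thus $\|g^{(n)}\|_{\Omega^+}^2\le\eta\,O(L)+C_\eta\,o(L)$. Since $\eta$ is arbitrary, (A.14) follows. ∎

**Proof of Theorem 1.** Write $K=\{k_1<k_2<\cdots\}$, $m_l=k_l+2$ and $q_l=p_{k_l}(b_{k_l})$. Choose $\eta\in(0,1)$ with $(1+\eta)^2\sum q_l\le1$. By Lemma 1(a) and (A.1), there are $g_l\in\mathcal N$ with $1\le R_{m_l}(g_l)\le1+\eta$. Apply Lemma 2 with $S_l=\{m_l\}$, $\alpha_l=(1-\eta)q_l$ and $\eta_l=\eta$.

The set

$$W=\prod_l\,[(1-\eta)q_l,\ (1+\eta)^2q_l]$$

is convex and compact in $\ell_1$, and convergence in $W$ is coordinatewise. Define $\Phi(w)_l=q_lw_lR_{m_l}(f_w)$. By (A.2), $\Phi$ maps $W$ into itself. It is continuous because $w\mapsto f_w$ is continuous into every $H^j$. Schauder's theorem gives a fixed point, at which $R_{m_l}(f_w)=1/q_l$ for all $l$. By (A.1), $B_{k_l}(f_w)=b_{k_l}$. If $K$ is finite, so is the mixture. ∎

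**Proof of Theorem 2.** Suppose the theorem fails for some $N$ and $\varepsilon$, and take counterexamples with $H\to\infty$. Along a subsequence, $K(f)$ is fixed and each $p_k(B_k(f))$, $k\le N$, converges. Discard the $k\in K(f)$ for which the limit is zero, and list the remaining values of $k+2$ as $m_1<\cdots<m_q$. Each $R_{m_l}$ is bounded, each $R_{m_l+1}$ tends to infinity, and

$$\lim\sum_l1/R_{m_l}\ge1+\varepsilon. \tag{A.16}$$

For $1\le l<q$, apply Lemma 8 to $(m_l,m_{l+1})$ to obtain $\lambda_l$, $A_l$ and $\chi_l$. Put $\chi_0=0$ and $\chi_q=1$. Then $E\{(\chi_l-\chi_{l-1})v_{m_l}\}\to1$ for $1\le l\le q$. By the Cauchy–Schwarz inequality,

$$\frac{1+o(1)}{R_{m_l}}\le E|\chi_l-\chi_{l-1}|=E(\chi_l-\chi_{l-1})+2E(\chi_{l-1}-\chi_l)_+. \tag{A.17}$$

The last term is zero for $l=1$ and $l=q$. For $1<l<q$, log-convexity and Lemma 8 give

$$\lambda_{l-1}^2\le\theta_{m_l+1}/\theta_{m_l}=o(\lambda_l^2),$$

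so $A_l/A_{l-1}=(\lambda_{l-1}/\lambda_l)^{2m_l}\to0$. The function $(\chi_{l-1}-\chi_l)_+$ vanishes outside a set of measure $O(1/A_{l-1})$ on which $f\le A_l$. Its expectation therefore tends to zero. Summing (A.17) gives $\sum_l1/R_{m_l}\le1+o(1)$, contrary to (A.16). ∎

**Proof of the Corollary.** (i) Let $0<\varepsilon<1$. Choose $b_0,b_3$ with $p_0(b_0)=p_3(b_3)=1/2+\varepsilon/4$. Choose $b_1,b_2,b_4\ge H(3,\varepsilon/4)$ so large that $\sum_{k\le4}p_k(b_k)<1+\varepsilon$. A density with these information bounds would violate Theorem 2.

(ii) If the series converges and $b_k\ge\beta_k$, then (2.1) holds for $K=\{k\ge k_0\}$ with $k_0$ large, and Theorem 1 applies.

Suppose the series diverges. By monotonicity it diverges along the multiples of 3, and hence so does $\sum p_k(\beta_k)$. Split the multiples of 3 into consecutive finite blocks, on each of which $\sum p_k(\beta_k)>2$. For $k$ in a block with largest element $N$, put $b_{k+1}=\max\{\beta_{k+1},H(N,1)\}$. At all other indices put $b_k=\beta_k$. A density with $B_k(f)=b_k$ for all large $k$ would violate Theorem 2 on every sufficiently late block. ∎

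**Proof of Theorem 3.** (i) By (A.1), it suffices to rule out $R_m,R_{m+j}\le M$ for infinitely many $m$, where $M<\infty$. Suppose this happens, and let $m\to\infty$ through such values.

First let $\hat f$ have unbounded support. Then $\theta_m^{1/m}\to\infty$, so $\theta_{m+j}/\theta_m\to\infty$ by log-convexity. Choose $\zeta\in C_c^\infty(\{f>0\})$ with $E(1-\zeta)^2\le1/(4M)$, and put $\varphi=\zeta f$. Then

$$\frac12\le\int\varphi v_{m+j}=\frac{\theta_m}{\theta_{m+j}}\Big|\int\varphi^{(2j)}v_m\Big|\le\frac{\theta_m}{\theta_{m+j}}\Big\{M\int_{f>0}\frac{(\varphi^{(2j)})^2}f\Big\}^{1/2}\to0,$$

a contradiction.

Now let $[-\sigma,\sigma]$ be the smallest interval containing the support of $\hat f$, so that $\theta_m^{1/(2m)}\to\sigma$. A nonnegative integrable function with spectrum in $[-\sigma,\sigma]$ equals $|g|^2$ for some $g\in L_2$ with spectrum in $[-\sigma/2,\sigma/2]$ (Boas and Kac (1945)). Take such a $g$ for $f$. Truncating $\hat g$ to a slightly smaller interval gives $g_1$ with $\|g-g_1\|^2\le1/(4M)$.

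The function $\varphi=g\bar g_1$ has spectrum in $[-\sigma',\sigma']$ for some $\sigma'<\sigma$. Moreover, $|\int(f-\varphi)v_m|\le\|g-g_1\|R_m^{1/2}\le1/2$. Hence

$$\frac12\le\Big|\int\varphi v_m\Big|\le\frac{\|\varphi^{(m)}\|}{\theta_m^{1/2}}\le\frac{(\sigma')^m\|\varphi\|}{\theta_m^{1/2}}\to0,$$

again a contradiction.

(ii) For $l\ge3$, let $S_l=\{k+2:l\le\omega_k<l+1\}$, omitting empty sets. By Lemma 1(b), choose $g_l$ with $|R_m(g_l)-2|<1/l$ on $S_l$. Apply Lemma 2 with $\eta_l=1/l$ and $w_l=\alpha_l=2/l^2$; these weights have sum less than 1. Then $R_{k+2}(f_w)/\omega_k^2\to1$, and (A.1) gives $kB_k(f_w)/\omega_k\to1$. ∎
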